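# Multilevel Quadrature in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Bayesian quadrature has a smaller error bound than Bayesian quadrature when the differences between consecutive models have small Sobolev norms, and can have a much larger one otherwise. These norms are usually unknown. We ask what it costs to guarantee the smaller of the two bounds without knowing which it is. The answer depends on the number $R$ of batches in which the models are evaluated. Let $S$ be the cost ratio between the finest and coarsest models of a geometric hierarchy, and let $\rho=2\tau/d$ for smoothness $\tau$ and dimension $d$. For each fixed $R$, we prove that a deterministic algorithm must multiply the budget by a factor of order $S^{1/(1+\rho+\cdots+\rho^{R-1})}$, and that this factor suffices. With unlimited batches, the factor is of order $\log S$. At the same cost, our algorithms attain the multilevel bound for every choice of levels and every linear recombination of the models simultaneously.

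## 1 INTRODUCTION

Many integrals in science involve a simulator which can be run at several resolutions. Multilevel methods (Giles, 2015) write the finest model as a telescoping sum and spend most of their evaluations on the cheap terms. Multilevel Bayesian quadrature (MLBQ; Li et al., 2023) applies Bayesian quadrature (BQ) to each term, and so also benefits from smoothness.

Consider the tsunami model of Li et al. (2023), which is solved on five meshes. The coarse solvers might share a small oscillation in the parameters. If the finest solver has it too, the coarse ones should be used to integrate it. If it is a numerical artefact, they may be better left out. Li et al. (2023) list the choice of levels as a limitation of multilevel methods. They show that the MLBQ bound improves on the BQ bound under conditions on certain Sobolev norms, and note that these norms are hard to obtain.

This suggests a question which, to our knowledge, has not been studied: *how much more budget is needed to guarantee the better of the two bounds without knowing the norms?* We call the required factor the *price*, and determine its order. Let there be $L+1$ models with geometrically increasing costs, and let $S$ and $\rho$ be as above.

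| Number of batches | Order of the price |
|---|---|
| 1 (fixed designs) | $S$ |
| 2 (pilot and main run) | $S^{1/(1+\rho)}$ |
| any fixed $R$ | $S^{1/(1+\rho+\cdots+\rho^{R-1})}$ |
| unlimited | $L\asymp\log S$ |

With fixed designs, the cheap models are therefore of no help for this task, however the data are processed. For large $S$, every further batch lowers the price, and about $\log_\rho L$ batches are necessary and sufficient to make it polynomial in $L$. The lower bounds concern only the choice between BQ and MLBQ. The upper bounds compete with all linear decompositions of the finest model.

## 2 BACKGROUND

We first recall the MLBQ bound, and then the work closest to ours.

**Multilevel Bayesian Quadrature.** The aim is to approximate $\Pi[f_L]=\int_\Omega f_L\,d\Pi$ from evaluations of models $f_0,\ldots,f_L$, where one evaluation of $f_l$ costs $C_l$. Write $\|\cdot\|_\tau$ for the norm of the Sobolev space $W_2^\tau(\Omega)$, and set $r=\tau/d$ and $f_{-1}=0$. With a kernel matched to this space and $m_l$ quasi-uniform points at level $l$, Li et al. (2023) bound the error of MLBQ by a constant times $\sum_l\|f_l-f_{l-1}\|_\tau m_l^{-r}$. They then optimise the $m_l$ for a budget $T$.

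The same analysis applies to other sums. Let $F_l=\operatorname{span}\{f_0,\ldots,f_l\}$, and call $u=(u_0,\ldots,u_L)$ a *decomposition* if $u_l\in F_l$ and $\sum_l u_l=f_L$. Up to a constant, its optimised bound is

$$
B(u)=\inf_{\substack{m_l>0\\ \sum_l C_lm_l\le T}}\ \sum_{l=0}^L\|u_l\|_\tau m_l^{-r}
=T^{-r}\Big(\sum_{l=0}^L\big(C_l^{\,r}\|u_l\|_\tau\big)^{\frac1{r+1}}\Big)^{r+1}.
$$

The two bounds compared by Li et al. (2023) are $B_{\rm MLBQ}$, for $u_l=f_l-f_{l-1}$, and $B_{\rm BQ}$, for $u=(0,\ldots,0,f_L)$. Other decompositions skip levels, rescale them or extrapolate from them. The best bound in hindsight is

$$B_*=\inf_u B(u)\le\min\{B_{\rm BQ},B_{\rm MLBQ}\}.$$

**Adaptive Multifidelity Methods.** Later guarantees for multilevel control functionals (Li, Yang et al., 2023) and multilevel Gaussian processes (Salatovic et al., 2026) also fix the telescoping sum in advance. Sorokin et al. (2025) allocate samples sequentially within that sum. Kennedy and O'Hagan (2000) and Gessner et al. (2019) learn relations between the models, but give no bound of the kind sought here. For Monte Carlo, Schaden and Ullmann (2020) find the best linear combination when the covariances are known. Dixon et al. (2025) obtain a comparable error with estimated covariances, for fixed models and a growing budget. Our guarantees hold at finite budgets, uniformly over the models and at the Sobolev rate.

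Adaptive sampling cannot reduce the worst-case integration error on a convex symmetric class (Bakhvalov, 1971). It can help here because a minimum of two bounds defines a non-convex class. Doubly logarithmic numbers of rounds also arise in parallel comparison problems (Valiant, 1975) and batched bandits (Perchet et al., 2016).

**Recombination.** Let $\mu$ be a probability measure, and let $V$ be a space of integrable functions which has dimension $k$ and contains the constants. The Richter–Tchakaloff theorem gives a probability measure with at most $k$ atoms which agrees with $\mu$ on $V$ (see Bayer and Teichmann, 2006). If $\mu$ has finite support, the atoms can be taken from that support by Carathéodory's theorem. This reduction is called recombination (Litterer and Lyons, 2012), and was applied to kernel quadrature by Hayakawa et al. (2022).

We also use a version with capped weights, which underlies balanced sampling (Deville and Tillé, 2004) and its multi-phase form (Tillé and Favre, 2004). The idea of selecting expensive evaluations from cheap ones appears in Narayan et al. (2014).

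## 3 METHODOLOGY

Both of our algorithms thin a quadrature rule while preserving its values on the models already evaluated. Neither estimates a norm or selects a decomposition.

Let $\Omega=[0,1]^d$, and let $\mathcal D_j$ be its partition into $N_j=2^{dj}$ dyadic cubes. Let $\mathcal P_j$ consist of the functions which, on each cube, are polynomials of degree less than $\lceil\tau\rceil$ in each variable. Its dimension is $qN_j$, where $q=\lceil\tau\rceil^d$. Let $I_j$ be interpolation onto $\mathcal P_j$ at a fixed tensor grid of $q$ interior points, scaled to each cube.

**One Batch per Level.** Choose $j_0\ge\cdots\ge j_L\geq 0$ and put $p_l=N_{j_l}$.

1. Take a probability measure $Q_0$ with at most $qp_0$ atoms which agrees with $\Pi$ on $\mathcal P_{j_0}$. Evaluate $f_0$ at its atoms.
2. For $l=1,\ldots,L$, recombine $Q_{l-1}$ into a probability measure $Q_l$ with at most $qp_l+l$ atoms which agrees with $Q_{l-1}$ on $\mathcal P_{j_l}+F_{l-1}$. Evaluate $f_l$ at its atoms.
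3. Return $Q_L[f_L]$.

The supports are nested, so step 2 uses only known values. The output is a convex combination of values of the finest model. It is also a multilevel estimator for every decomposition at once.

**Proposition 1.** *Each $Q_l$ agrees with $\Pi$ on $\mathcal P_{j_l}$, and $Q_L[f_L]=\sum_{l=0}^LQ_l[u_l]$ for every decomposition $u$.*

See Appendix A.2 for the proof.

**A Prescribed Number of Batches.** Suppose that only $R$ batches are allowed. Put

$$n_l=T/C_l,\qquad \rho=2r,\qquad \beta_R=(1+\rho+\cdots+\rho^{R-1})^{-1}.$$

For $K\in\mathcal D_j$, the functional $\Delta_K[g]=\int_K(I_{j+1}g-I_jg)\,d\Pi$ uses at most $(2^d+1)q$ values of $g$. Let $j_-$ and $j_+$ be the smallest non-negative integers with $N_{j_-}\ge n_L$ and $N_{j_+}\ge n_0$. Then

$$\Pi[I_{j_+}g]=\Pi[I_{j_-}g]+\sum_{j_-\le j<j_+}\ \sum_{K\in\mathcal D_j}\Delta_K[g].\tag{1}$$

We thin each inner sum separately. For $j_-\le j<j_+$, define

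$$\lambda_j=(N_j/n_L)^{\beta_R},\qquad D_{j,0}=1,\qquad D_{j,t}=\lambda_jD_{j,t-1}^{\rho}.$$

Model $l$ is *active at $(j,t)$* if $n_l\ge N_j/D_{j,t}$. The active models form an initial segment of the hierarchy which grows with $t$. All are active at $t=R$, because $D_{j,R}=N_j/n_L$.

Start from weights $w^{j,1}_K=1$. In batch $t$, compute $\Delta_K[f_l]$ for every $j$, every $K\in\mathcal D_j$ with $w_K^{j,t}>0$, and every model active at $(j,t)$. If $t<R$, let $w^{j,t+1}$ be a vertex of the polytope of vectors $w$ which vanish wherever $w^{j,t}$ does and satisfy

$$
0\le w_K\le D_{j,t}^{\rho},\qquad \sum_Kw_K=N_j,\qquad \sum_K(w_K-w_K^{j,t})\Delta_K[f_l]=0\ \text{ for all active } l.\tag{2}
$$

This polytope contains $w^{j,t}$, so it is not empty. The last batch also computes $\Pi[I_{j_-}f_L]$. The output is $\widehat Q[f_L]$, where

$$\widehat Q[g]=\Pi[I_{j_-}g]+\sum_{j_-\le j<j_+}\ \sum_{K\in\mathcal D_j}w_K^{j,R}\Delta_K[g].$$

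## 4 THEORY

We now bound the errors of both algorithms and show that their costs have the optimal order. We use three assumptions.

- **A1.** $\Omega=[0,1]^d$, and $\Pi$ has a bounded density $\pi$.
- **A2.** $f_0,\ldots,f_L\in W_2^\tau(\Omega)$ for some $\tau>d/2$, so that $\rho>1$.
- **A3.** $2\le C_l/C_{l-1}\le\kappa$ for $1\le l\le L$, and $T\ge C_L$.

No relation between the models is assumed. We write $S=C_L/C_0$, so that $2^L\le S\le\kappa^L$. Throughout, $a\ge1$ and $L_0$ denote constants which depend only on $\tau$, $d$, $\kappa$ and $\|\pi\|_\infty$. The value of $a$ may change between occurrences.

**Theorem 2.** *Under A1 and A2, the algorithm with one batch per level evaluates $f_l$ at most $qp_l+l$ times and satisfies*

$$\big|Q_L[f_L]-\Pi[f_L]\big|\le a\,\inf_u\sum_{l=0}^L\|u_l\|_\tau\,p_l^{-\tau/d},$$

*where the infimum is over all decompositions.*

The proof is in Appendix A.2. Taking $u_l=f_l-f_{l-1}$ recovers the form of the MLBQ bound. The constant depends neither on $L$ nor on the coefficients of the decomposition, so nearly collinear models do not weaken the bound.

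To discuss optimality, we need a class of competitors. An *$R$-batch algorithm* is a deterministic procedure which knows $\Pi$, $\tau$, $T$ and the costs. In each of $R$ batches it requests finitely many values $f_l(\omega)$, chosen using the answers from earlier batches. Its output is an arbitrary function of all the answers.

Let $\Lambda_R$ be the infimum of those $\Lambda$ for which some $R$-batch algorithm has cost at most $\Lambda T$ and error at most $\min\{B_{\rm BQ},B_{\rm MLBQ}\}$ for all models satisfying A2. Define $\Lambda_R^*$ in the same way with $B_*$ as the target. We write $R=\infty$ when the number of batches is unrestricted. Multiplying either target by a constant changes only the constants below.

**Theorem 3.** *Under A1–A3, for $L\ge L_0$,*

$$L/a\le\Lambda_\infty\le\Lambda_\infty^*\le aL.$$

The proof is in Appendix A.3. Its lower bound uses only $B_{\rm MLBQ}$. A factor of order $L$ is thus already the price of not knowing the norms in one fixed telescoping sum, and MLBQ pays it in a single batch by taking $m_l\asymp T/C_l$. With unlimited batches, competing with every other decomposition costs only a further constant factor. Our main result shows that this fails when batches are limited.

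**Theorem 4.** *Under A1–A3, for $L\ge L_0$ and every integer $R\ge1$,*

$$a^{-1}R^{-\rho-2}\,S^{\beta_R}\ \le\ \Lambda_R\ \le\ \Lambda_R^*\ \le\ aR^3\beta_R^{-2}\,S^{\beta_R}.$$

*In particular, for fixed $R$ both prices are of order $S^{(\rho-1)/(\rho^R-1)}$, uniformly in $T\ge C_L$.*

The upper bound is proved in Appendix A.4 and the lower bound in Appendix A.5.

The exponent can be read from one thinning step. Keeping a fraction $D^{-\rho}$ of $N$ cubes raises the error on an unseen function from $N^{-r}$ to $(N/D)^{-r}$. This is harmless for models with $n_l\le N/D$. With a budget factor $\lambda$, the remaining cubes are affordable for all models with $n_l\ge N/(\lambda D^\rho)$. Each batch therefore replaces $D$ by $\lambda D^\rho$, and $D$ must travel from $1$ to $S$. The lower bound shows that no algorithm can travel faster.

The case $R=1$ covers every method based on fixed designs, including Gaussian process models whose cross-level correlations are fitted to the data. Its price $S$ is already attained by running BQ on $f_L$ alone at order $T/C_0$ points.

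Theorem 4 also locates the transition to a small price. If $R\le(1-\delta)\log_\rho L$ for some $\delta>0$, then $S^{\beta_R}\ge2^{(\rho-1)L^\delta}$, and the price exceeds every power of $L$. If $R=\lceil\log_\rho L\rceil+1$, then $L\le\beta_R^{-1}\le aL$ and $S^{\beta_R}\le\kappa$, so the price is at most $aL^2\log^3L$.

## 5 PRACTICAL CONSIDERATIONS

As in the cost analysis of Li et al. (2023), we assume that model evaluations dominate the cost. Each thinning step finds a vertex of an explicit polytope. The algorithms also need polynomial moments of $\Pi$ on cubes, which play the role of kernel means. For uniform $\Pi$, a composite Gauss rule can serve as $Q_0$.

Our estimators are not posterior means, but the first has a simple error law under a Gaussian process prior. Suppose that $(f_0,\ldots,f_L)$ is centred Gaussian with continuous paths and covariance $\Sigma\,c(\omega,\omega')$. Here $\Sigma$ is an *unknown* positive definite matrix, and the reproducing kernel Hilbert space of $c$ is norm-equivalent to $W_2^\tau(\Omega)$. The Cholesky factorisation of $\Sigma$ gives $f_L=\sum_lb_l\xi_l$, where the $\xi_l$ are independent $\mathcal{GP}(0,c)$ processes and $F_l=\operatorname{span}\{\xi_0,\ldots,\xi_l\}$.

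Let $e_l$ be the worst-case error of $Q_l$ on the unit ball of that space. It can be computed from kernel means, and is $O(p_l^{-r})$ by (5) below. With a measurable choice of recombination, $Q_l$ is a function of $\xi_0,\ldots,\xi_{l-1}$. Given these, $(Q_l-\Pi)[\xi_l]$ is therefore $\mathcal N(0,e_l^2)$. Proposition 1 requires no smoothness, and yields

$$Q_L[f_L]-\Pi[f_L]=\sum_{l=0}^Lb_le_lZ_l$$

with independent standard normal $Z_l$, each independent of $\xi_0,\ldots,\xi_{l-1}$. The mean squared error is thus $O(\sum_lb_l^2p_l^{-2r})$ for every $\Sigma$. This is the order of the MLBQ posterior variance for the decomposition $u_l=b_l\xi_l$, whose terms really are independent, although the algorithm is never told $\Sigma$.

## 6 EXAMPLES

We give two analytical illustrations and report no numerical experiments.

**Size of the Exponent.** Take $d=3$ and $\tau=4$, which corresponds to an isotropic Matérn kernel of smoothness $5/2$. Then $\rho=8/3$, and one, two and three batches have prices of order $S$, $S^{3/11}$ and $S^{9/97}$.

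**Extrapolation with Unknown Orders.** Let $C_l=2^l$, and suppose that

$$\Big\|f_l-\sum_{i=0}^J2^{-\gamma_il}g_i\Big\|_\tau\le2^{-\gamma l},\qquad 0=\gamma_0<\gamma_1<\cdots<\gamma_J<\gamma,$$

where $g_0,g_1\ne0$ and $\gamma_1<r<\gamma$. As $L$ grows, both $B_{\rm BQ}$ and $B_{\rm MLBQ}$ are at least of order $T^{-r}2^{(r-\gamma_1)L}$.

For $J\le l\le L$, solve the Vandermonde system $\sum_{k=0}^Jc_{l,k}2^{\gamma_ik}=2^{-\gamma_i(L-l)}$, $0\le i\le J$. Its solutions are bounded uniformly in $l$ and $L$. Hence $v_l=\sum_kc_{l,k}f_{l-k}$ satisfies $\|f_L-v_l\|_\tau=O(2^{-\gamma l})$, and $v_L=f_L$. Setting $v_l=0$ for $l<J$ and $u_l=v_l-v_{l-1}$ shows that $B_*=O(T^{-r})$.

Theorem 3 gives this accuracy for $\Pi[f_L]$ at cost $O(LT)$, without knowledge of $J$ or of the orders. The MLBQ bound needs a budget of order at least $2^{(1-\gamma_1/r)L}T$. The corresponding link between optimal linear combinations and Richardson extrapolation in Monte Carlo is due to Schaden and Ullmann (2021).

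## 7 CONCLUSION

We determined the order of the budget needed to guarantee the better of the BQ and MLBQ bounds, for each fixed number of batches and for unlimited batches. In each case the same order suffices to compete with every linear decomposition.

Several questions remain. Our lower bounds concern deterministic algorithms, and the trade-off may differ for randomised algorithms and their faster rate. When $R$ grows with $L$, the two sides of Theorem 4 differ by a factor depending on $R$. It would also be useful to treat tensor-product kernels, and to find a prior whose posterior mean satisfies Theorem 2.

# Supplementary Material

## A PROOFS

Appendix A.1 collects standard estimates. Appendix A.2 proves Proposition 1 and Theorem 2, Appendix A.3 proves Theorem 3, and Appendices A.4 and A.5 prove Theorem 4. The inequality $\Lambda_R\le\Lambda_R^*$ is immediate from the definitions.

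### A.1 Preliminary Estimates

**The Optimised Bound.** Every feasible allocation has $m_l\le n_l$. If at most $k$ of the $u_l$ are non-zero, the budget can be split equally among them. Therefore

$$\sum_l\|u_l\|_\tau n_l^{-r}\le B(u)\le k^r\sum_l\|u_l\|_\tau n_l^{-r}.\tag{3}$$

**Local Approximation.** Let $|g|_{\tau,K}$ be the Sobolev seminorm of order $\tau$ on $K$, in Slobodeckij form if $\tau$ is not an integer. The Bramble–Hilbert lemma states that, on the unit cube, the $W_2^\tau$ distance from $g$ to the polynomials of degree less than $\tau$ is at most $a|g|_\tau$. See Dupont and Scott (1980), who also treat fractional orders.

Interpolation reproduces these polynomials and is bounded in the supremum norm. Sobolev embedding and scaling thus give $\sup_K|g-I_jg|\le aN_j^{1/2-r}|g|_{\tau,K}$ for $K\in\mathcal D_j$. The squared seminorms over disjoint cubes sum to at most $|g|^2_{\tau,\Omega}$, so

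$$\sum_{K\in\mathcal D_j}\sup_K|g-I_jg|^2\le aN_j^{1-2r}\|g\|_\tau^2.\tag{4}$$

Let $Q$ be a probability measure which agrees with $\Pi$ on $\mathcal P_j$. Then $Q(K)=\Pi(K)\le\|\pi\|_\infty/N_j$. By (4) and the Cauchy–Schwarz inequality, the integrals of $|g-I_jg|$ under both $Q$ and $\Pi$ are at most $aN_j^{-r}\|g\|_\tau$. Since $Q[I_jg]=\Pi[I_jg]$,

$$|\Pi[I_jg]-\Pi[g]|\le aN_j^{-r}\|g\|_\tau,\qquad |Q[g]-\Pi[g]|\le aN_j^{-r}\|g\|_\tau.\tag{5}$$

Moreover, $|\Delta_K[g]|\le\Pi(K)\big(\sup_K|g-I_jg|+\sup_K|g-I_{j+1}g|\big)$. Applying (4) at $j$ and $j+1$ gives

$$\sum_{K\in\mathcal D_j}\Delta_K[g]^2\le aN_j^{-1-2r}\|g\|_\tau^2.\tag{6}$$

**Bump Functions.** Put $\theta=1/(4\|\pi\|_\infty)\le1/4$. Fix a smooth $\psi$ with compact support in $(0,1)^d$ and values in $[0,1]$, which equals $1$ outside a subset of $\Omega$ of Lebesgue measure at most $\theta$. Consider a dyadic partition into $N$ cubes. For a set $A$ of these cubes, let $\psi_A$ be the sum of the copies of $\psi$ scaled to the cubes in $A$. There is a constant $b\ge1$, depending only on $\psi$, $\tau$ and $d$, such that

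$$\|\psi_A\|_\tau\le bN^r(|A|/N)^{1/2},\qquad\text{and}\qquad \Pi[\psi_A]\ge\tfrac12\ \text{ if }|A|\ge(1-\theta)N.\tag{7}$$

For integer orders, the first bound follows by scaling because the supports are disjoint. For other orders it follows from $\|g\|_\tau\le a\|g\|_0^{1-\tau/k}\|g\|_k^{\tau/k}$ with $k=\lceil\tau\rceil$. For the second bound, the set where $\psi_A\ne1$ has Lebesgue measure at most $2\theta$, and hence probability at most $1/2$.

### A.2 Proofs of Proposition 1 and Theorem 2

We have $\mathcal P_{j_l}\subseteq\mathcal P_{j_{l-1}}$, so induction shows that $Q_l$ agrees with $\Pi$ on $\mathcal P_{j_l}$. For $k>l$, the measures $Q_k$ and $Q_{k-1}$ agree on $F_{k-1}\supseteq F_l$. Hence $Q_L[u_l]=Q_l[u_l]$, and summing over $l$ proves Proposition 1.

The error is therefore $\sum_l(Q_l-\Pi)[u_l]$ for every decomposition. Applying (5) to each term proves Theorem 2. ∎

### A.3 Proof of Theorem 3

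**Upper Bound.** With $a$ the constant of Theorem 2, let $p_l$ be the smallest power of $2^d$ which is at least $a^{1/r}n_l$. By Theorem 2 and (3), the error is at most $B_*$. Since $\sum_lC_l\le2C_L\le2T$, the cost is at most

$$\sum_lC_l(qp_l+l)\le q2^da^{1/r}(L+1)T+2LT.$$

**Lower Bound.** Take an algorithm whose error is always at most $B_{\rm MLBQ}$, and run it with all models equal to zero. It must return $0$. Let $M_l$ be the number of its requests to models of index at least $l$.

Fix $l$ with $n_l\ge(4b)^{1/r}$, and let $N$ be the largest power of $2^d$ with $N\le(4b)^{-1/r}n_l$. Suppose that $M_l\le\theta N$. In the partition into $N$ cubes, let $A$ consist of the cubes which contain none of those $M_l$ points. Set $f_k=0$ for $k<l$ and $f_k=\psi_A$ for $k\ge l$.

These models produce the same answers, so the error is $\Pi[\psi_A]\ge1/2$. However, $B_{\rm MLBQ}=\|\psi_A\|_\tau n_l^{-r}\le1/4$ by (7). This contradiction shows that $M_l>\theta N\ge n_l/a$.

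Because $n_l\ge2^{L-l}$, the argument applies to all but a bounded number of levels. With $C_{-1}=0$, the cost of the run is

$$\sum_l(C_l-C_{l-1})M_l\ge\frac12\sum_lC_lM_l\ge LT/a$$

once $L\ge L_0$. ∎

### A.4 Proof of the Upper Bound in Theorem 4

We analyse the second algorithm of Section 3 and write $\beta=\beta_R$.

**Cost.** There are at most $L+2$ equations in (2). A vertex therefore has at most $L+2$ coordinates strictly between their bounds. At most $N_jD_{j,t}^{-\rho}$ coordinates equal the upper bound, because the weights sum to $N_j$. For every $1\le t\le R$ it follows that

$$|\operatorname{supp}w^{j,t}|\le N_jD_{j,t-1}^{-\rho}+L+2=\lambda_jN_j/D_{j,t}+L+2.$$

A model active at $(j,t)$ has $C_l\le TD_{j,t}/N_j$. By A3, evaluating all active models at one point costs at most $2\min\{TD_{j,t}/N_j,\,T\}$. The cost at $(j,t)$ is thus at most $a(\lambda_j+L)T$.

The scales in use satisfy $n_L\le N_j<n_0$. There are at most $aL$ of them, and

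$$\sum_j\lambda_j\le\frac{S^\beta}{1-2^{-d\beta}}\le\frac{2S^\beta}{\beta}.$$

Computing $\Pi[I_{j_-}f_L]$ costs at most $q2^dT$. Since $(\beta L)^2\le a2^{\beta L}\le aS^\beta$, the total cost is at most

$$aR(\beta^{-1}S^\beta+L^2)T\le aR\beta^{-2}S^\beta T.\tag{8}$$

**Error.** Fix the weights produced by the run, so that $\widehat Q$ is a linear functional. Let $g\in F_l$, and let $t_j$ be the first batch in which model $l$ is active at scale $j$. From then on $f_0,\ldots,f_l$ are all active, so (2) preserves $\sum_Kw_K\Delta_K[g]$. By (1),

$$\widehat Q[g]-\Pi[g]=\Pi[I_{j_+}g]-\Pi[g]+\sum_j\sum_{K\in\mathcal D_j}(w_K^{j,t_j}-1)\Delta_K[g].$$

By (5), the first difference has absolute value at most $an_0^{-r}\|g\|_\tau\le an_l^{-r}\|g\|_\tau$. Scales with $t_j=1$ contribute nothing.

Suppose that $t_j=t\ge2$, and put $x_{j,t}=N_j/D_{j,t-1}$. Model $l$ was not active at $(j,t-1)$, so $x_{j,t}>n_l$. The weights sum to $N_j$ and lie in $[0,D_{j,t-1}^\rho]$, which gives

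$$\sum_K(w_K^{j,t}-1)^2=\sum_K(w_K^{j,t})^2-N_j\le N_jD_{j,t-1}^{2r}.$$

By (6) and the Cauchy–Schwarz inequality, scale $j$ contributes at most $ax_{j,t}^{-r}\|g\|_\tau$ in absolute value.

Now $x_{j,t}=n_L(N_j/n_L)^{1-\eta_t}$, where $\eta_t=\beta(1+\cdots+\rho^{t-2})\le1/\rho$. For fixed $t$, the numbers $x_{j,t}^{-r}$ therefore decrease geometrically in $j$, with ratio at most $2^{-dr(1-1/\rho)}=2^{-(\tau-d/2)}$. Those with $x_{j,t}>n_l$ sum to at most $an_l^{-r}$. Summing over $t$ gives

$$|\widehat Q[g]-\Pi[g]|\le aR\,n_l^{-r}\|g\|_\tau\qquad\text{for all }g\in F_l.$$

Apply this to each term of a decomposition. By (3), the error is at most $aRB_*$.

Finally, run the algorithm with $(aR)^{1/r}T$ in place of $T$. Since $B_*$ is proportional to $T^{-r}$, the error is now at most the original $B_*$. As $1/r<2$, (8) bounds the cost by $aR^3\beta^{-2}S^\beta T$. ∎

### A.5 Proof of the Lower Bound in Theorem 4

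Take an $R$-batch algorithm with cost at most $\Lambda T$ and error at most $\min\{B_{\rm BQ},B_{\rm MLBQ}\}$ on every input. By Theorem 3, we can enlarge $L_0$ so that $\Lambda\ge1$. Put

$$\beta=\beta_R,\qquad\varepsilon=\frac1{4bR^{r+1}},\qquad G=\frac{\Lambda}{\theta\varepsilon^2}>1.$$

We will derive a contradiction from the assumption

$$2^{-d}\varepsilon^{1/r}S>(\kappa G)^{1/\beta}.\tag{9}$$

**Choice of Levels.** By (9) and $n_0\ge S$, we have $\varepsilon^{1/r}n_0\ge1$. Let $N$ be the largest power of $2^d$ with $N\le\varepsilon^{1/r}n_0$. Then

$$(N/n_0)^r\le\varepsilon<1,\qquad N/n_L>(\kappa G)^{1/\beta}.$$

Set $l_0=0$ and $D_0=1$. For $t=1,\ldots,R$, let $l_t$ be the smallest index with $N/n_{l_t}\ge GD_{t-1}^\rho$, and put $D_t=N/n_{l_t}$. Whenever $l_t$ exists it is positive, so minimality and A3 give

$$GD_{t-1}^\rho\le D_t\le\kappa GD_{t-1}^\rho.\tag{10}$$

By induction, $\kappa GD_{t-1}^\rho\le(\kappa G)^{1+\rho+\cdots+\rho^{t-1}}<N/n_L$ for $t\le R$. All the indices therefore exist, and $0=l_0<l_1<\cdots<l_R<L$.

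**Construction of the Models.** Use the partition into $N$ cubes, and define the models as the algorithm runs. When batch $t$ is announced, let $E_t$ be the set of cubes containing a point at which this batch requests a model of index at least $l_t$. Let $A_t$ be the complement of $E_1\cup\cdots\cup E_t$, and define

$$f_l=\psi_{A_t}\qquad\text{for }l_{t-1}\le l<l_t.$$

All models of index below $l_t$ are now defined, and we answer requests to them with their values. We answer all other requests in batch $t$ with $0$. After the last batch, set $f_l=\psi_{A_R}$ for $l\ge l_R$.

The zero answers are correct. A model of index at least $l_t$ equals $\psi_{A_s}$ for some $s\ge t$, and so vanishes on the cubes of $E_t$. We have thus described the actual run of the algorithm on a family of smooth models.

The cost of this run is at most $\Lambda T$, so it makes at most $\Lambda n_l$ requests to models of index at least $l$. Hence

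$$|E_t|\le\Lambda N/D_t,\qquad|E_1\cup\cdots\cup E_R|\le\Lambda N/D_1\le\Lambda N/G\le\theta N.\tag{11}$$

**The Error Is Large.** Every request to $f_L$ was answered with $0$. Replacing $f_L$ by the zero function, and keeping the other models, therefore leaves the run unchanged. For that input $B_{\rm BQ}=0$, so the output is $0$. By (7) and (11), the error on the original input is $\Pi[\psi_{A_R}]\ge1/2$.

**The MLBQ Bound Is Small.** At most $R$ increments of the original input are non-zero. The first is $f_0=\psi_{A_1}$, for which (7) gives $\|f_0\|_\tau n_0^{-r}\le b\varepsilon$. The others are

$$f_{l_t}-f_{l_t-1}=-\psi_{A_t\cap E_{t+1}},\qquad1\le t<R.$$

By (7), (11) and (10),

$$\|f_{l_t}-f_{l_t-1}\|_\tau\,n_{l_t}^{-r}\le bD_t^r\Big(\frac{\Lambda}{D_{t+1}}\Big)^{1/2}\le b\Big(\frac\Lambda G\Big)^{1/2}\le b\varepsilon.$$

It follows from (3) that $B_{\rm MLBQ}\le R^{r+1}b\varepsilon=1/4$. This contradicts the error guarantee, so (9) is false. Consequently

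$$\Lambda=\theta\varepsilon^2G\ge\frac{\theta\varepsilon^2}{\kappa}\big(2^{-d}\varepsilon^{1/r}\big)^\beta S^\beta.$$

Since $\beta\le1/R$ and $R^{1/R}\le2$, the factor $(2^{-d}\varepsilon^{1/r})^\beta$ is at least $1/a$. Finally, $\varepsilon^2=R^{-\rho-2}/(16b^2)$, which gives $\Lambda\ge a^{-1}R^{-\rho-2}S^{\beta}$. ∎
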